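# A Short Proof of the Guattery–Miller Lower Bounds for Spectral Separators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guattery and Miller proved that separators computed from low Laplacian eigenvectors can be far from optimal. We give short, self-contained proofs of their four lower bounds. For the two that concern cut quotients, we replace their product graphs by a single tree: a binary tree with a path attached to its root. For every $k\ge1$ and $n\ge144k^2$, this gives an $n$-vertex tree of maximum degree 3 on which any algorithm that thresholds a function of each vertex's entries in the $k$ lowest nonconstant eigenvectors misses the isoperimetric number by a factor of at least $\sqrt n/(35k)$. With $n^\epsilon$ eigenvectors, $0<\epsilon<\frac14$ and $n$ large, this improves their factor $n^{1/4-\epsilon}-1$ to $n^{1/2-\epsilon}/70$. The other two bounds count cut edges. For these we keep the original graphs and shorten the analysis. Everything follows from two elementary lemmas and the spectrum of a path.

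**Key words.** graph partitioning, spectral partitioning, Laplacian eigenvectors, trees

**AMS subject classifications.** 05C50, 05C85, 15A18, 68R10

## 1. Introduction

A spectral partitioning algorithm assigns coordinates to the vertices of a graph using a few low eigenvectors of the Laplacian, and cuts the graph according to those coordinates. Guattery and Miller [3] showed that such algorithms can fail badly on unweighted graphs of bounded degree. They defeated the median cut with their roach graph. They defeated the best threshold cut, and its extensions to many eigenvectors, with the product of a double tree and a path. Their analysis uses a block decomposition of matrices with a symmetry of order two, several lemmas about paths, and a bound on the spectrum of the double tree proved in a separate report.

We show that the cut quotient bounds need no product. Attach a path on about $6k\sqrt n$ vertices to the root of a binary tree. The path supplies $k$ small eigenvalues. An eigenvector with such a small eigenvalue is constant on each level of the tree, so the algorithm must cut between levels. Every cut of that kind has quotient $\Omega(1/(k\sqrt n))$, whereas removing one large branch has quotient $O(1/n)$. This is the whole argument, and it gives a larger gap than the product construction does.

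The roach also has a short analysis. Collapsing its body to a point leaves a path on $2h+1$ vertices. Folding its two sides together leaves a path on $2h$ vertices. The longer path has the smaller second eigenvalue, and this forces the second eigenvector of the roach to take opposite values on the two sides.

One theorem of [3] asserts that the computed separator has many edges. Our tree cannot show this, since the algorithm may cut it at a single edge. For that theorem we keep the graph and counting argument of [3], and replace the imported eigenvalue bound by a two-line estimate.

Section 2 describes the algorithms and the results to be proved. Section 3 fixes notation, and Section 4 proves the two lemmas. Section 5 treats the roach. Section 6, which is the center of the paper, treats the tree. Section 7 completes the bounds for several eigenvectors, and Section 8 discusses related work.

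## 2. The Algorithms and the Known Lower Bounds

Spectral partitioning goes back to Fiedler's study [1] of an eigenvector $\mathbf u_2$ for the second smallest Laplacian eigenvalue. Three kinds of algorithm are considered in [3].

- **Spectral bisection** separates the vertices whose entries in $\mathbf u_2$ exceed the median from the others. A vertex separator is obtained as a minimum vertex cover of the cut edges.
- The **best threshold cut** algorithm tries all thresholds on $\mathbf u_2$ and returns the cut of least quotient. We call this quotient $q_{\min}$.
- A **purely spectral algorithm using $k$ eigenvectors** applies an arbitrary function to each vertex's entries in $\mathbf u_2,\dots,\mathbf u_{k+1}$, and cuts at an arbitrary threshold that leaves both sides nonempty. The best threshold cut is an instance with $k=1$.

We use only one property of purely spectral algorithms: *vertices with the same entries in all $k$ eigenvectors end up on the same side.* Our results hold for every choice of eigenvectors when eigenvalues are repeated.

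With the notation of Section 3, the four theorems of [3] are as follows.

- **(A)** [3, Theorem 5.2] On the roach graphs, which have bisections of constant size, spectral bisection returns edge and vertex separators of size $\Theta(n)$.
- **(B)** [3, Theorem 6.3] There are bounded-degree graphs on which $q_{\min}/i(G)$ is, within a constant factor, as large as inequality (3.3) below permits.
- **(C)** [3, Theorem 7.1] For each fixed $k$ there is a family of graphs with bisections $S^*$, where $|S^*|\ge(k^2n)^{1/3}$, on which every purely spectral algorithm using $k$ eigenvectors cuts at least $(|S^*|/(\pi k+1))^2$ edges.
- **(D)** [3, Theorem 7.2] For $0<\epsilon<\frac14$ and large $n$, there is a bounded-degree graph on $n$ vertices on which every purely spectral algorithm using $n^\epsilon$ eigenvectors returns a quotient of at least $(n^{1/4-\epsilon}-1)\,i(G)$.

These are proved below as Theorem 5.1, Corollary 6.2, Theorem 7.1 and Corollary 7.2, respectively.

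## 3. Notation and Standard Facts

Graphs are simple, unweighted and connected, with $n$ vertices and maximum degree $\Delta$. The **quotient** of a cut is the number of crossing edges divided by the number of vertices on the smaller side. The **isoperimetric number** $i(G)$ is the least quotient of any cut.

The Laplacian $L=L_G$ satisfies
$$(L\mathbf x)(v)=\sum_{z\sim v}\bigl(x(v)-x(z)\bigr),\qquad \mathbf x^TL\mathbf x=\sum_{vz\in E}\bigl(x(v)-x(z)\bigr)^2 .$$
Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, with orthogonal eigenvectors $\mathbf u_1,\dots,\mathbf u_n$. The vector $\mathbf u_1$ is constant, so the entries of any eigenvector with positive eigenvalue sum to zero. The Courant–Fischer theorem states that
$$\lambda_j=\min_{\dim U=j}\ \max_{0\ne\mathbf x\in U}\frac{\mathbf x^TL\mathbf x}{\mathbf x^T\mathbf x}. \tag{3.1}$$
Also, $\lambda_2$ is the minimum of $\mathbf x^TL\mathbf x/\mathbf x^T\mathbf x$ over nonzero vectors of sum zero, and every minimizer is an eigenvector for $\lambda_2$.

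The path $P_m$ on vertices $1,\dots,m$ has eigenvectors $t\mapsto\cos\bigl(\pi j(t-\frac12)/m\bigr)$ for $0\le j<m$, with eigenvalues
$$\lambda_{j+1}(P_m)=4\sin^2\frac{\pi j}{2m}\le\Bigl(\frac{\pi j}{m}\Bigr)^2. \tag{3.2}$$

The benchmark in (B) is Mohar's form of the Cheeger inequality ([9]; see [3, Theorem 3.1]). For $n\ge4$,
$$\frac{\lambda_2}2\le i(G)\le q_{\min}\le\sqrt{\lambda_2(2\Delta-\lambda_2)}. \tag{3.3}$$
Let $\rho(G)$ be the ratio of the rightmost term to the leftmost. It is the largest value of $q_{\min}/i(G)$ that (3.3) permits, and
$$\rho(G)\le2\sqrt{2\Delta/\lambda_2}.$$
None of our lower bounds relies on (3.3).

## 4. Two Lemmas on Small Eigenvalues

The first lemma produces small eigenvalues. To **collapse** a vertex set $B$ is to delete the edges inside $B$ and merge $B$ into one vertex, keeping all other edges.

**Lemma 4.1.** *If collapsing a vertex set $B$ turns $G$ into $P_m$, then $\lambda_j(G)\le\lambda_j(P_m)$ for $1\le j\le m$.*

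*Proof.* Extend each vector on $P_m$ to $G$ by giving all of $B$ the value at the merged vertex. This injective linear map preserves $\mathbf x^TL\mathbf x$ and does not decrease $\mathbf x^T\mathbf x$. Apply (3.1). □

The second lemma limits where an eigenvector with a small eigenvalue can peak. In a tree with root $r$, let $s(z)$ be the number of vertices in the subtree rooted at $z$. The **load** $W(v)$ is the sum of $s(z)$ over the vertices $z\ne r$ of the path from $r$ to $v$.

**Lemma 4.2.** *Let $\mathbf x$ be an eigenvector of a rooted tree, with eigenvalue $\lambda>0$ and $x(r)\le0$. If $\mathbf x$ attains its maximum at $v$, then $\lambda W(v)\ge1$. In particular, $\lambda_2\ge1/\max_vW(v)$.*

*Proof.* The entries sum to zero, so $M=x(v)$ is positive. For $z\neq r$, sum the equations $L\mathbf x=\lambda\mathbf x$ over the subtree rooted at $z$. The internal edges cancel, leaving
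$$x(z)-x(\text{parent of }z)\le\lambda M\,s(z).$$
Adding these inequalities along the path from $r$ to $v$ gives $M\le x(v)-x(r)\le\lambda MW(v)$. For the last claim, choose the sign of $\mathbf u_2$ so that $u_2(r)\le0$. □

Neither lemma is new in substance; see Section 8.

## 5. Spectral Bisection on the Roach

The **roach** $G_h$ of [3] has $n=4h$ vertices. It consists of two copies of $P_{2h}$, with a **rung** joining the two copies of $t$ for each $t>h$. The $2h$ endpoints of the rungs form the **body**. The graph is planar with $\Delta\le3$, and the two edges leaving the body form a bisection.

**Theorem 5.1.** *For every $h\ge1$, spectral bisection separates the two paths of $G_h$. Its edge and vertex separators both have size exactly $n/4$.*

*Proof.* Collapsing the body gives $P_{2h+1}$, so Lemma 4.1 and (3.2) show that
$$0<\lambda_2(G_h)\le\lambda_2(P_{2h+1})<\lambda_2(P_{2h}).$$
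Thus $\lambda=\lambda_2(G_h)$ is not an eigenvalue of $P_{2h}$. Write $\mathbf u_2=(\mathbf a,\mathbf b)$, with one part for each path. When we add the eigenvalue equations at corresponding vertices, the rung terms cancel, giving $L_{P_{2h}}(\mathbf a+\mathbf b)=\lambda(\mathbf a+\mathbf b)$. Hence $\mathbf b=-\mathbf a$.

Now put $\mathbf x=(|\mathbf a|,-|\mathbf a|)$, with absolute values taken entrywise. This vector has sum zero and the same norm as $\mathbf u_2$. Across each edge it varies by no more than $\mathbf u_2$ does. By the minimality of $\lambda_2$, equality holds on every edge and $\mathbf x$ is an eigenvector. The equality gives $a_ta_{t+1}\ge0$ for all $t$.

If some $a_t=0$, the eigenvalue equation for $\mathbf x$ at $t$ forces $\mathbf a$ to vanish at the path neighbors of $t$. The zeros then spread to give $\mathbf u_2=0$, which is impossible. So $\mathbf u_2$ is positive on one path and negative on the other, and its median is 0. The cut consists of the $h$ rungs. They form a matching, so a minimum vertex cover also has size $h$. □

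## 6. A Tree That Defeats Threshold Cuts

We first define a rooted tree $T_p$ on $p$ vertices. Let $T_1$ be a single vertex. For odd $p>1$, the root of $T_p$ has two children, each the root of a copy of $T_{(p-1)/2}$. For even $p$, the root has one child, the root of a copy of $T_{p-1}$. When $p=2^j-1$ this is the complete binary tree. The other values serve only to give an example for every $n$.

Vertices at the same depth have identical subtrees, so any of them can be moved to any other by an automorphism fixing the root. Moreover, two steps downward always include a branching. They therefore at least halve the size of a subtree and at least double the number of vertices at that depth. Since $1+\frac12+\frac12+\frac14+\frac14+\dots=3$, we obtain:

- **(T1)** Every load in $T_p$ is less than $3p$.
- **(T2)** If there are $w\ge1$ vertices at some depth, there are fewer than $3w$ at all smaller depths combined.

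**Theorem 6.1.** *Let $k\ge1$ and $n\ge144k^2$. There is a tree $G$ on $n$ vertices, of maximum degree 3, with $i(G)\le5/n$ and $\lambda_2\ge1/(36k^2n)$, on which every purely spectral algorithm using $k$ eigenvectors returns a cut of quotient*
$$q\ge\frac1{7k\sqrt n}\ge\frac{\sqrt n}{35k}\,i(G).$$

*Proof.* Let $\ell=\lfloor6k\sqrt n\rfloor$ and $p=n-\ell$, so that $p\ge n/2$. Form $G$ from a **body** $T_p$ and a **tail** $P_\ell$ by joining one end of the tail to the root $r$ of the body. Loads are measured from $r$. A **level** is the set of vertices at a given distance from the free end of the tail.

*The first $k+1$ eigenvalues are small.* Collapsing the body gives $P_{\ell+1}$. By Lemma 4.1 and (3.2),
$$\lambda_{k+1}(G)\le\Bigl(\frac{\pi k}{\ell+1}\Bigr)^2<\frac{\pi^2}{36n}<\frac1{3n}.$$

*Their eigenvectors are constant on levels.* Let $L\mathbf u=\lambda\mathbf u$ with $0<\lambda<1/(3n)$, and let $\sigma$ be an automorphism of $G$ fixing $r$ and the tail pointwise. Then $\mathbf x=\mathbf u-\mathbf u\circ\sigma$ satisfies $L\mathbf x=\lambda\mathbf x$ and vanishes at $r$ and on the tail. If $\mathbf x\ne0$, its maximum is positive and so is attained in the body. Lemma 4.2 and (T1) then give $\lambda>1/(3n)$, a contradiction. Thus $\mathbf u$ is invariant under every such $\sigma$, and these automorphisms act transitively on each level.

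*Cuts between levels are poor.* Each side of the algorithm's cut is therefore a union of levels. Take the last level that lies on the opposite side from its predecessor, and let $w$ be its size. The $w$ edges entering this level are cut. This level and all later ones lie on one side, so by (T2) the other side has at most $\ell+3w$ vertices. Hence
$$q\ge\frac w{\ell+3w}\ge\frac1{\ell+3}\ge\frac1{7k\sqrt n}.$$

*A good cut exists.* The body has a subtree with $\lfloor(p-1)/2\rfloor$ vertices, a number between $n/5$ and $n/2$. One edge separates it from the rest of $G$, so $i(G)\le5/n$.

Finally, loads in the tail are at most $1+2+\dots+\ell\le\ell^2\le36k^2n$, and loads in the body are less than $3n$. Lemma 4.2 gives the bound on $\lambda_2$. □

**Corollary 6.2.** *On the tree of Theorem 6.1, every purely spectral algorithm using $k$ eigenvectors has $q/i(G)\ge\rho(G)/(1050k^2)$. In particular, for every $n\ge144$ there is an $n$-vertex tree of maximum degree 3 with*
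$$\frac{q_{\min}}{i(G)}\ge\frac{\sqrt n}{35}\ge\frac{\rho(G)}{1050}.$$

*Proof.* We have $\rho(G)\le2\sqrt{6/\lambda_2}\le12\sqrt6\,k\sqrt n<30k\sqrt n$. Combine this with Theorem 6.1, taking $k=1$ for the second statement. □

This proves (B). The ratio $q_{\min}/i(G)$ has order $n^{1/3}$ on the graphs of [3] and order $n^{1/2}$ here. No bounded-degree family can give a larger order. Indeed, (3.3) and $i(G)\ge2/n$ imply $q_{\min}/i(G)\le2\sqrt{\Delta/i(G)}\le\sqrt{2\Delta n}$.

## 7. Consequences and Bounds for Several Eigenvectors

### 7.1. A Fixed Number of Eigenvectors

Corollary 6.2 already bounds the cut quotient for fixed $k$. To force a large number of cut edges as well, we use the graph of [3]. The **double tree** $D$ on $p=2^j-2$ vertices consists of two complete binary trees of equal size whose roots are joined by a **central edge**. The product $D\times P_m$ consists of $m$ copies of $D$ in a row, with edges between corresponding vertices of consecutive copies. It has $\Delta\le5$.

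**Theorem 7.1.** *Let $k\ge1$, let $p=2^j-2$ with $j\ge4$, and let $m=\lfloor\pi k\sqrt p\rfloor+1$. The graph $G=D\times P_m$, on $n=pm$ vertices, has a bisection $S^*$ with $|S^*|\ge(k^2n)^{1/3}$ such that every purely spectral algorithm using $k$ eigenvectors returns a separator $S$ with*
$$|S|\ge\Bigl(\frac{|S^*|}{\pi k+1}\Bigr)^2.$$
*The quotient of $S$ is at least $q_{\min}$.*

*Proof.* Root $D$ at an end of its central edge. Every load is less than $p/2+p/4+\dots=p$, so $\lambda_2(D)>1/p$ by Lemma 4.2. By (3.2), $\lambda_{k+1}(P_m)<1/p$.

Since $L_G=L_D\otimes I+I\otimes L_{P_m}$, the products $\mathbf x\otimes\mathbf y$ of eigenvectors of the factors form an eigenbasis, and their eigenvalues add. At least $k+1$ of these products have eigenvalue below $1/p$, and every product with eigenvalue below $1/p$ has $\mathbf x$ constant. So $\mathbf u_2,\dots,\mathbf u_{k+1}$ are constant on each copy of $D$. The algorithm must separate two consecutive copies, and $|S|\ge p$.

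The $m$ central edges form a bisection $S^*$. From $k\sqrt p\le m\le(\pi k+1)\sqrt p$ we get $m^3\ge k^2n$ and $p\ge(m/(\pi k+1))^2$, which are the stated inequalities.

The smaller side of $S$ contains at most $\lfloor m/2\rfloor$ copies, so its quotient is at least $1/\lfloor m/2\rfloor$. A threshold cut attains this value, because $\mathbf u_2$ is strictly monotone along the path. □

### 7.2. A Growing Number of Eigenvectors

For this case the tree suffices.

**Corollary 7.2.** *Let $0<\epsilon<\frac12$ and $n^{1/2-\epsilon}\ge24$. There is a tree $G$ on $n$ vertices, of maximum degree 3, on which every purely spectral algorithm using at most $\lceil n^\epsilon\rceil$ eigenvectors returns a cut of quotient at least*
$$\frac{n^{1/2-\epsilon}}{70}\,i(G).$$

*Proof.* Take $k=\lceil n^\epsilon\rceil\le2n^\epsilon$. Then $12k\le\sqrt n$, and Theorem 6.1 applies. □

If $\epsilon<\frac14$ and $n\ge70^4$, the hypothesis holds and the factor is at least $n^{1/4-\epsilon}$. This proves (D).

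## 8. A Note on Related Work

The closest earlier work is [3] itself. The roach, the product graph and the use of symmetry all come from that paper. So does the strategy of letting a long path supply the low eigenvalues while a tree supplies the good cut. The change made here is to attach the path to the tree instead of multiplying the two. We have not seen this tree used to prove (B) or (D), although it is well known that spectral methods tend to cut off long, thin pieces of a graph [6, 7]. Spielman and Teng [11] give a bounded-degree planar graph whose best threshold cut is poorly balanced.

Our tools are standard. Lemma 4.1 is a routine use of the minimax principle, and the absolute value step in Theorem 5.1 is the usual Perron–Frobenius argument. The loads in Lemma 4.2 are the row sums of the bottleneck matrices of Kirkland, Neumann and Shader [5], and the lemma is essentially the row-sum bound for those matrices. Bounds of the same kind follow from the path resistance method [2]. Much sharper estimates for complete binary trees appear in [8].

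Perera and Mizoguchi [10] analyze roach graphs under the normalized Laplacian, using the symmetry method of [3] and characteristic polynomials. Urschel and Zikatanov [12] show that spectral bisection can err by order $n^2$ edges when degrees are unrestricted. Two cycles joined by a matching of small weight give a familiar and simple bad example for threshold cuts. That example depends on the weights, so it does not give (B) or (D) for unweighted graphs of bounded degree.

Gunluk and Oliveira [4] recently built on the two-cycle example to defeat the algorithm that sweeps every eigenvector of the normalized Laplacian. They obtain a factor of $\Omega(n^{1/6})$ on unweighted simple graphs. Their result and Theorem 6.1 are incomparable: they allow all eigenvectors, one at a time, while we allow an arbitrary function of the lowest $k\le\sqrt n/12$.
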